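# The Boundary Law of Moreau-Score Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-based generative modeling (PGM) runs a reverse diffusion with the Moreau score in place of the true score. We ask what it samples under a hard convex constraint once learning, discretization and early-stopping errors are all removed. On every convex body, in every dimension, the output puts mass $\varepsilon^{\alpha+o(1)}$ within distance $\varepsilon$ of the boundary, while the posterior puts mass of order $\varepsilon$ there. The exponent $\alpha=0.345\ldots$ is the root of
$$\alpha\,\Gamma\big(\tfrac{1-\alpha}{2}\big)^2=2\,\Gamma\big(1-\tfrac{\alpha}{2}\big)^2 .$$
It depends neither on the likelihood nor on the regularity of the boundary. We also prove a lower bound on the total variation error that is free of dimension and shape. Langevin correction at any fixed rate changes the exponent but removes neither effect. Finally, on the unit ball of $\mathbb R^d$, PGM samples lie at depth of order $1/(d\log d)$ instead of $1/d$. We find the limit law of this depth and deduce that the total variation error tends to one.

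## 1. Introduction

A Bayesian inverse problem asks for samples from a posterior
$$\pi(x)\propto e^{-U(x)},\qquad U=\beta f+g,$$
where $f$ measures the misfit to the data and $g$ encodes the prior. Prior knowledge often includes a hard constraint, such as bounds on intensity or energy. In that case $g=+\infty$ outside a convex set $\mathcal X$.

Score-based diffusion models (Song et al., 2021) sample $\pi$ using the posterior mean of the signal given a noisy copy. This mean is hard to compute. Zhang, Wang and Liu (2026) proposed PGM, which uses the posterior mode instead. The mode is a proximal operator, and the resulting drift is the *Moreau score*. They show that the substitution is exact for quadratic $U$. For compactly supported priors they give a Wasserstein upper bound, one term of which accounts for the gap between the two scores.

An upper bound does not tell us whether this gap leaves a trace in the output. One might expect little trace, since the Moreau approximations converge to $\pi$ and both denoisers approach the projection onto $\mathcal X$ at small noise. This suggests the following question.

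*When all numerical errors are removed, how does the Moreau-score diffusion distribute its samples relative to the constraint?*

We give three answers.

- **A universal boundary exponent.** We solve the dynamics on a half-line and find an anomalous exponent $\alpha$. The same exponent governs every convex body, with no smoothness assumption (Theorem 4.1).
- **A dimension-free error bound.** The total variation error is at least a constant times the squared posterior mass of a boundary layer (Theorem 4.2). For uniform targets it exceeds an absolute constant. With an active constraint it does not vanish as $\beta\to\infty$.
- **Collapse in high dimension.** On balls and other strongly convex bodies, the output and the posterior become mutually singular as $d\to\infty$ (Theorem 4.4).

## 2. Background

### 2.1 Proximal Diffusion Sampling

Write $\operatorname{Prox}^\lambda_U(x)=\arg\min_u\{U(u)+|u-x|^2/(2\lambda)\}$. PGM uses the score $(D_\lambda(x)-x)/\lambda$ with the exact or the split denoiser,
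$$D_\lambda(x)=\operatorname{Prox}_U^\lambda(x)\qquad\text{or}\qquad D_\lambda(x)=\operatorname{Prox}_g^\lambda\big(x-\lambda\beta\nabla f(x)\big).\tag{1}$$

The schedule can be removed from the reverse SDE by dividing the state by the signal scale and using $\tau=-\log\lambda$ as the clock. **Throughout, $\lambda=e^{-\tau}$.** The result is the case $\eta=1$ of
$$dX_\tau=\kappa\big(D_\lambda(X_\tau)-X_\tau\big)\,d\tau+\sqrt{\eta\lambda}\;dB_\tau,\qquad \kappa=\frac{1+\eta}{2}.\tag{2}$$
We allow any $\eta>0$. Taking $\eta>1$ adds a Langevin corrector.

If $D_\lambda$ is replaced by the posterior mean and the process is started at the correct law, then $X_\tau\sim\pi*\mathcal N(0,\lambda I)$ for every $\eta$. The effects below therefore come from the choice of denoiser.

### 2.2 Existing Guarantees

Zhang, Wang and Liu (2026) bound the difference between the true and Moreau scores by $\sqrt{2d/\lambda}$, with an improvement at fixed $\lambda$ as $\beta\to\infty$. The square of this bound is not integrable at $\lambda=0$, so Girsanov's theorem gives no control in total variation.

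Langevin sampling along Moreau envelopes was introduced by Habring et al. (2026). Habring and Zach (2026) prove its convergence for uniformly smooth potentials and unbounded running time. In (2) the smoothness constant blows up, and the total variance of the injected noise is finite. We know of no earlier lower bound or boundary law for this process. Appendix A discusses further related work.

## 3. The Output of the Moreau Diffusion

### 3.1 Motivation: The Half-Line

Near a flat piece of boundary, the Moreau score of a constraint vanishes on the feasible side and pulls linearly on the other. With $y_\pm=\max(\pm y,0)$, the model for the depth of the sample is
$$dY_\tau=\kappa\,(Y_\tau)_-\,d\tau+e^{-\tau/2}\,dW_\tau,\qquad Y_0=v.\tag{3}$$
Let $\mathbb P_v$ be its law and let $V=\lim_{\tau\to\infty}Y_\tau$. We call any solution of $dy=\kappa y_-\,d\tau+\sqrt{\eta\lambda}\,dW$ a *half-line process*. Started from $y_0$ at noise level $\lambda_0$, it is a time shift of $\sqrt{\eta\lambda_0}\,Y$ with $v=y_0/\sqrt{\eta\lambda_0}$.

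For a standard normal variable $\xi$, define
$$m(p)=\mathbb E|\xi|^p,\qquad \omega(p)=\frac{m(p)}{m(p+1)}=\frac{\Gamma(\frac{1+p}{2})}{\sqrt2\,\Gamma(1+\frac p2)},\qquad k(p)=\frac{p\,\omega(p)\,\omega(p/\eta)}{\sqrt\eta}.$$
Since $\log m$ is convex, $\omega$ is decreasing, and it blows up at $-1$. Thus $-k(-a)$ increases from $0$ to $\infty$ on $0<a<\min(1,\eta)$. We define $\alpha=\alpha_\eta$ as the unique solution in this interval of
$$k(-\alpha)=-1.\tag{4}$$
For $\eta=1$ this is the equation in the abstract. As $\eta\to\infty$, it gives $1-\alpha_\eta\sim\eta^{-1/2}$.

**Proposition 3.1.** The limit $V$ exists and is positive almost surely. Moreover:

1. For $p>-\alpha$, we have $\mathbb E_0V^p=m(p)/(1+k(p))$.
2. There is $c>0$ such that $\mathbb P_0(Y_\tau<0)\ge ce^{-\alpha\tau/2}$ for $\tau\ge1$, and $\mathbb P_0(V\le\varepsilon)\ge c\,\varepsilon^\alpha$ for $\varepsilon\le1$.
3. For $0<p<\alpha$, $A\ge1$ and $v\ge-A$, we have $\mathbb P_v(Y_\tau\le Ae^{-\tau/2})\le C_pA^2e^{-p\tau/2}$.
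4. If $\eta=1$, the law of $|v|V$ under $\mathbb P_v$ converges as $v\to-\infty$ to that of a positive variable $\Lambda$. This law is continuous, and
$$\mathbb E\Lambda^p=\frac{m(p)^2}{1+p\,\omega(p)^2},\qquad p>-\alpha_1.\tag{5}$$

The mechanism is as follows. The true score pushes the sample inward on both sides of the boundary, whereas the Moreau score stops pushing as soon as the sample is feasible. The sample can then stay near the boundary over many noise scales. By (2) and (3) of the proposition, the probability of doing so until noise level $\lambda$ is $\lambda^{\alpha/2+o(1)}$.

### 3.2 General Convex Domains

Let $\Pi$ be the projection onto $\mathcal X$, and let
$$\rho(x)=\operatorname{dist}(x,\mathcal X^c)-\operatorname{dist}(x,\mathcal X)$$
be the signed depth.

**Assumption 3.2.**

1. *(Target.)* The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The potential $U$ is convex and $L_0$-Lipschitz on $\mathcal X$, and infinite outside it.
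2. *(Denoiser.)* The map $D_\lambda:\mathbb R^d\to\mathcal X$ is jointly continuous, and Lipschitz in $x$ locally uniformly in $\lambda$. It satisfies
$$|D_\lambda(x)-\Pi x|\le\lambda\big(L_0+L_1\operatorname{dist}(x,\mathcal X)\big).\tag{6}$$
3. *(Initialization.)* The process starts at a noise level $\bar\lambda\ge1$ from $x_0+\sqrt{\bar\lambda}\,\xi$. Here $x_0\in\mathcal X$ may be random, $\xi\sim\mathcal N(0,I)$, and $x_0,\xi$ and the driving noise are independent.

We put $L=\max(L_0,\sqrt{L_1})$. The third condition covers a Gaussian start centered in $\mathcal X$, as well as the ideal start $\pi*\mathcal N(0,\bar\lambda I)$.

**Proposition 3.3.** Suppose that $f$ is convex with Lipschitz gradient, and that $g$ is convex and Lipschitz on its domain $\mathcal X$. Then both denoisers in (1) satisfy (6), with
$$L_0=\operatorname{Lip}(g)+\beta\max_{\mathcal X}|\nabla f|,\qquad L_1=\beta\operatorname{Lip}(\nabla f).$$
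Under Assumption 3.2, the limit $Z=\lim_{\tau\to\infty}X_\tau$ exists almost surely and lies in $\mathcal X$.

We write $\nu$ for the law of $Z$.

## 4. Theoretical Results

Assumption 3.2 is in force throughout this section.

**Theorem 4.1 (Universal boundary exponent).** As $\varepsilon\to0$ and $\lambda\to0$,
$$\nu(\rho\le\varepsilon)=\varepsilon^{\alpha_\eta+o(1)},\qquad \mathbb P(X_\tau\notin\mathcal X)=\lambda^{\alpha_\eta/2+o(1)}.$$
The $o(1)$ terms are uniform in $\bar\lambda$ and in the law of $x_0$.

For the true score with the ideal start, these two quantities have orders $\varepsilon$ and $\lambda^{1/2}$. So if PGM is stopped at a small noise level, its state violates the constraint with probability about $\lambda^{0.173}$, against $\lambda^{0.5}$ for the true score.

If $d\nu/d\pi\in L^q(\pi)$, Hölder's inequality gives $\nu(\rho\le\varepsilon)=O(\varepsilon^{1-1/q})$. Hence every Rényi divergence of $\nu$ from $\pi$ of order $q>1/(1-\alpha_\eta)$ is infinite. For PGM this threshold is about $1.53$. In particular, $\chi^2(\nu\,\|\,\pi)=\infty$ for every target satisfying Assumption 3.2.

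The asymptotics in Theorem 4.1 depend on the body. The next bound has no such dependence.

**Theorem 4.2 (Dimension-free error).** There is $c_\eta>0$, depending only on $\eta$, such that
$$\operatorname{TV}(\nu,\pi)\ \ge\ c_\eta\;\pi\Big(\rho\le\min\big\{1/L,\sqrt{\bar\lambda}\big\}\Big)^2 .$$

**Corollary 4.3.**

1. Let $\pi$ be uniform on any convex body in any dimension, let $D_\lambda=\Pi$, and let $\sqrt{\bar\lambda}$ be at least the inradius. Then $\operatorname{TV}(\nu,\pi)\ge c_\eta$.
2. Fix $f$ and $g$ as in Proposition 3.3, and suppose that $\nabla f\neq0$ at a minimizer of $f$ over $\mathcal X$. Then $\liminf_{\beta\to\infty}\operatorname{TV}(\nu,\pi)>0$ for both denoisers in (1).

In high dimension the error can be as large as possible. We say that $\mathcal X$ *slides freely in the unit ball* if $\mathcal X\subset\bar B(p-n,1)$ whenever $n$ is an outer unit normal at $p\in\partial\mathcal X$.

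**Theorem 4.4 (High-dimensional collapse).** Let $\eta=1$ and $d\to\infty$. Suppose that $\mathcal X\subset\mathbb R^d$ slides freely in the unit ball and that $L_0+L_1=o(d)$. Put $\ell_d=\frac12d\log d$. Then
$$\liminf_{d\to\infty}\mathbb P\big(\ell_d\,\rho(Z)\le z\big)\ge\mathbb P(\Lambda\le z)\qquad\text{for all }z>0.$$
If $\mathcal X$ is the unit ball, then $\ell_d(1-|Z|)\to\Lambda$ in distribution. If the inradius $r_*$ of $\mathcal X$ satisfies $r_*\log d\to\infty$, then $\operatorname{TV}(\nu,\pi)\to1$.

These results are compatible with a small Wasserstein error, because mass can move toward the boundary without moving far. They concern quantities such as the posterior probability that a constraint is nearly active.

## 5. Examples

In this section $\eta=1$.

### 5.1 An Active Constraint

Let $U(x)=\beta x$ on $[0,\infty)$, so that the posterior is exponential. This domain is not compact, but the example can be solved directly. Both denoisers in (1) equal $(x-\beta\lambda)_+$, and $y=X-\beta\lambda$ is exactly a half-line process.

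Starting from $\mathcal N(0,\bar\lambda)$ gives $Z=\sqrt{\bar\lambda}\,V$ with $v=\xi-\beta\sqrt{\bar\lambda}$. By Proposition 3.1(4), $\beta Z\to\Lambda$ in law as $\bar\lambda\to\infty$. Formula (5) then gives the following values for every $\beta>0$.

| Quantity | Posterior | PGM output |
|---|---|---|
| Mean of $\beta x$ | $1$ | $2/(\pi+2)\approx0.389$ |
| Mean of $(\beta x)^2$ | $2$ | $4/(\pi+4)\approx0.560$ |

### 5.2 Quadratic Programming

Zhang, Wang and Liu (2026) test PGM on $f(x)=\frac12x^\top Ax+b^\top x$ restricted to a ball. Theorem 4.1 applies to every such problem with $A\succeq0$, including their truncated normal on $[-1,1]$. On the unit ball, Theorem 4.4 applies when $\beta(\|A\|+|b|)=o(d)$. Almost all samples then fall in a shell whose posterior mass tends to zero.

## 6. Conclusion

Replacing the posterior mean by the posterior mode changes the drift near a hard constraint by the same relative amount at every small noise scale. These changes compound into a power law whose exponent is the same for all convex bodies. The resulting bias belongs to the continuous dynamics, so finer discretization and better training of the proximal operator do not remove it.

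## Outline of Appendices

- **Appendix A** discusses related work and limitations.
- **Appendix B** gives pathwise estimates and proves Proposition 3.3.
- **Appendix C** proves Proposition 3.1.
- **Appendices D, E and F** prove Theorems 4.1, 4.2 and 4.4, respectively.

## A. Related Work and Limitations

### A.1 Further Related Work

R. Zhang et al. (2026) show that the posterior-mean denoiser is within a multiple of the noise level of the projection onto a convex support. Brosse and Dalalyan (2026) describe the true score in the boundary layer through the tangent cone. Our results measure the effect of dropping this boundary-layer term.

Porteous et al. (2026) represent the bias of a different sampler, diffusion posterior sampling, as a Feynman–Kac expectation. Projecting the iterates themselves (Christopher et al., 2024) puts mass on the boundary, as Zhang, Wang and Liu (2026) observe numerically. The effect found here is different, since Theorem 4.1 gives $\nu(\partial\mathcal X)=0$.

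Several of our tools come from elsewhere.

- The first assertion of Lemma B.1 is an annealed version of the Ornstein–Uhlenbeck envelope in Darapaneni (2026, Theorem 3.1).
- Lemma B.2 uses the classical decomposition of a convex function of a semimartingale; see Carlen and Protter (1992).
- Obtaining an exponent from an Ornstein–Uhlenbeck eigenvalue problem goes back to Breiman (1967).
- Counting exceptional scales, as in Appendix D.2, is an idea from quantitative stratification (Cheeger and Naber, 2013).
- The semi-log-convexity used in Lemma E.2 is standard; see Eldan and Lee (2018).

### A.2 Limitations and Future Work

We treat continuous time and potentials that are Lipschitz up to the boundary, so barrier priors are not covered. Theorem 4.1 identifies the exponent but not a leading constant. The constant $c_\eta$ produced by our proof is small.

We do not know whether, for $\eta=1$ and uniform targets, the total variation error tends to one along *every* sequence of convex bodies of growing dimension.

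## B. Properties of the Reverse Process

We first verify (6). Let $G$ be convex and $\ell$-Lipschitz on its domain $\mathcal X$, and put $u=\operatorname{Prox}_G^\lambda(x)$ and $p=\Pi x$. The optimality conditions give
$$\langle x-u,p-u\rangle\le\lambda\big(G(p)-G(u)\big),\qquad\langle p-x,p-u\rangle\le0.$$
Adding them yields $|u-p|\le\lambda\ell$. This handles the exact denoiser. By nonexpansiveness, the gradient step in the split denoiser adds at most $\lambda\beta|\nabla f(x)|$, which gives (6).

Next, extend $B$ to a two-sided Brownian motion and set
$$\Xi_\tau=\sqrt\eta\int_{-\infty}^\tau e^{-\eta(\tau-u)/2}\,dB_u,\qquad G_\tau=1+\sup_{u\ge\tau}e^{-(u-\tau)/4}|\Xi_u| .$$
The process $\Xi$ is a stationary Ornstein–Uhlenbeck process with standard Gaussian marginals. We realize the vector $\xi$ of Assumption 3.2 as its value at the initial time. Let $\mathcal F_\tau$ be generated by $x_0$ and the increments of $B$ before $\tau$.

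**Lemma B.1.** We have $X_\tau-\sqrt\lambda\,\Xi_\tau\in\mathcal X$ at all times, and $X_\tau$ converges to a point $Z\in\mathcal X$. There are constants $C_0,C_1\ge1$, depending only on $d,\eta,L_0,L_1$, such that for all $\tau\ge0$ and all integers $T,J\ge1$,
$$\sup_{u\ge\tau}|X_u-Z|\le C_0e^{-\tau/2}G_\tau,\qquad \mathbb Ee^{G_\tau}\le e^{C_1},\qquad \mathbb E\exp\sum_{j=1}^JG_{jT}\le e^{C_1J}.\tag{7}$$

*Proof.* Put $\bar X=X-\sqrt\lambda\,\Xi$. Since $d(\sqrt\lambda\,\Xi)=-\kappa\sqrt\lambda\,\Xi\,d\tau+\sqrt{\eta\lambda}\,dB$, we have
$$\frac{d\bar X}{d\tau}=\kappa\big(D_\lambda(X)-\bar X\big).$$
So $\bar X_\tau$ is an average of $x_0$ and values of the denoiser, and it lies in $\mathcal X$.

It follows that $\operatorname{dist}(X,\mathcal X)$ and $|\Pi X-\bar X|$ are both at most $\sqrt\lambda|\Xi|$. By (6), $|d\bar X/d\tau|\le C\sqrt\lambda(1+|\Xi|)$ for $\tau\ge0$. For $u\ge\tau$ we also have
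$$e^{-u/2}(1+|\Xi_u|)\le e^{-\tau/2}e^{-(u-\tau)/4}G_\tau .$$
Integrating gives convergence and the first bound in (7).

For $l\in\mathbb Z$ let $O_l=\sup_{l\le u\le l+1}|B_u-B_l|$. These variables are i.i.d. with Gaussian tails. Integration by parts on each unit interval gives $|\Xi_u|\le C\sum_{l\le u}e^{-\eta(u-l)/2}O_l$. Therefore
$$G_\tau\le1+C\sum_le^{-c|l-\tau|}O_l,\qquad c=\min(1/4,\eta/2).$$
Thus $\sum_{j\le J}G_{jT}\le J+\sum_lw_lO_l$ with $0\le w_l\le C'$ and $\sum_l w_l\le C'J$. By convexity, $\log\mathbb Ee^{wO_0}\le C''w$ on $[0,C']$. Independence gives the third bound, and the same argument gives the second. ∎

This completes the proof of Proposition 3.3. The convergence argument uses neither compactness of $\mathcal X$ nor stationarity of $\Xi$. It therefore also shows that (3) has a limit $V\ge0$.

The depth $\rho$ is concave and 1-Lipschitz. For almost every $x$, the vector $n(x)=-\nabla\rho(x)$ exists and has unit length.

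**Lemma B.2.** There are a real Brownian motion $W$ and a continuous nondecreasing process $K$ such that
$$d\rho(X)=\kappa\big(\rho(X)_-+E\big)\,d\tau+\sqrt{\eta\lambda}\,dW-dK,\qquad |E|\le\lambda\big(L_0+L_1\rho(X)_-\big).\tag{8}$$

*Proof.* The drift of (2) is a bounded perturbation of a linear drift, so $X_\tau$ has a density. Apply Itô's formula to mollifications of $\rho$. These are concave and converge uniformly, and their gradients converge boundedly almost everywhere.

All terms other than the second-order term converge. That term therefore converges as well, to a continuous nonincreasing process $-K$. So $d\rho(X)=-n(X)\cdot dX-dK$. Set $dW=-n(X)\cdot dB$, and use $n(x)\cdot(x-\Pi x)=\rho(x)_-$ together with (6). ∎

We repeatedly use the following comparison principle. Suppose that $b(\tau,\cdot)$ is nonincreasing, and that two continuous processes satisfy
$$dy\le b(\tau,y)\,d\tau+dM,\qquad dy'\ge b(\tau,y')\,d\tau-q_\tau\,d\tau+dM,$$
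with the same martingale $M$ and with $q\ge0$. Then $(y-y')_+$ grows by at most $\int q\,d\tau$. To see this, subtract the two inequalities on each interval where $y>y'$.

## C. Proof of Proposition 3.1

The process $v_\tau=e^{\tau/2}Y_\tau$ is a time-homogeneous diffusion with generator
$$\mathcal Lh=\tfrac12\big(h''+(v_++\eta v_-)h'\big).$$

**Step 1: solutions on each side.** Let $\varphi$ be the standard normal density. For $p>-1$, set
$$a_p(v)=\int_0^\infty u^p\varphi(u-v)\,du .$$
The function $t^{p/2}a_p(x/\sqrt t)$ solves the heat equation. Hence both $a_p(v)$ and $a_p(-v)$ solve $h''+vh'=ph$. We have $a_p(0)=m(p)/2$ and $a_p'(0)=m(p+1)/2$, and $a_p(v)\sim v^p$ as $v\to\infty$. For $v\ge0$,
$$0<a_p(-v)\le\min\big\{a_p(v),\,a_p(0)e^{-v^2/2}\big\}.$$

For $q>-1$ and $w\ge0$, set
$$I(w)=\int_0^\infty u^{q-1}(e^{-uw}-1)e^{-u^2/2}\,du,\qquad b_q(w)=1+\frac{q\,I(w)}{2^{q/2}\Gamma(1+q/2)}.$$
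Integration by parts gives $I''-wI'=qI+2^{q/2}\Gamma(1+q/2)$. Consequently
$$b_q''-wb_q'=qb_q,\qquad b_q(0)=1,\qquad b_q'(0)=-q\,\omega(q).$$
For $q\le0$ we have $b_q\ge1$. For $q>0$, $b_q$ is a positive multiple of $\int_0^\infty u^{q-1}e^{-uw-u^2/2}du$. In both cases the substitution $u\mapsto u/w$ shows that $b_q(w)\asymp(1+w)^{-q}$.

**Step 2: matching at zero.** For $p>-\alpha$ we have $1+k(p)>0$. Define
$$h_p(v)=\begin{cases}a_p(v)-a_p(-v)+\dfrac{2a_p(-v)}{1+k(p)},&v\ge0,\\[2ex] \dfrac{m(p)}{1+k(p)}\,b_{p/\eta}(-\sqrt\eta\,v),&v\le0.\end{cases}$$
At zero, both pieces have value $m(p)/(1+k(p))$ and derivative $m(p+1)k(p)/(1+k(p))$. By the differential equations, the second derivatives also agree. Thus $h_p$ is a positive $C^2$ solution of $\mathcal Lh_p=\frac p2h_p$, and
$$h_p(v)\asymp(1+v_+)^p(1+v_-)^{-p/\eta},\qquad h_p(v)\sim v^p\quad(v\to\infty).\tag{9}$$
So $N^{(p)}_\tau=e^{-p\tau/2}h_p(v_\tau)$ is a positive local martingale, and hence a supermartingale.

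**Step 3: assertions (1) and (3).** For $-\alpha<p<0$, (9) gives $N^{(p)}_\tau\ge c\,(e^{-\tau/2}+(Y_\tau)_+)^p$. The left side has a finite limit, so $V>0$. It follows that $N^{(p)}_\tau\to V^p$ for every $p>-\alpha$.

Choose $\theta>1$ with $p\theta>-\alpha$. By (9), $(N^{(p)})^\theta\le CN^{(p\theta)}$, so $N^{(p)}$ is bounded in $L^\theta$ over stopping times. It is therefore a uniformly integrable martingale, and $\mathbb E_vV^p=h_p(v)$. This proves (1).

Now let $0<p<\alpha$. Since $p<\min(1,\eta)$, (9) gives $h_{-p}\le CA$ on $[-A,\infty)$ and $h_{-p}\ge c/A$ on $(-\infty,A]$. Markov's inequality for $N^{(-p)}_\tau$ proves (3).

**Step 4: assertion (2).** Define
$$\psi(v)=\begin{cases}a_{-\alpha}(-v),&v\ge0,\\ a_{-\alpha}(0)\,b_{-\alpha/\eta}(-\sqrt\eta\,v),&v\le0.\end{cases}$$
Equation (4) says exactly that the derivatives match at zero. So $\psi$ is a positive $C^2$ solution of $\mathcal L\psi=-\frac\alpha2\psi$.

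The Doob transform by $\psi$ has speed density $\psi(v)^2e^{(v_+^2-\eta v_-^2)/2}$, which is integrable. Its scale density is the reciprocal, which is not integrable at either end. The transformed diffusion is therefore nonexplosive and positive recurrent. Denote its expectation by $\widetilde{\mathbb E}$. Since $1/\psi$ is bounded on $(-\infty,0)$,
$$e^{\alpha\tau/2}\,\mathbb P_0(Y_\tau<0)=\psi(0)\,\widetilde{\mathbb E}_0\big[\mathbf 1_{\{v_\tau<0\}}/\psi(v_\tau)\big]$$
converges to a positive limit. It is also positive and continuous for $\tau\ge1$. This gives the first bound.

Choose $C\ge2$ with $\mathbb P_0(V\le C)\ge\frac12$. By the Markov property, comparison and scaling,
$$\mathbb P_0(V\le Ce^{-\tau/2})\ge\tfrac12\,\mathbb P_0(Y_\tau<0).$$
This gives the second bound.

**Step 5: assertion (4).** Let $\eta=1$ and $v<0$. Until the time $H$ at which $Y$ hits zero, $e^\tau Y_\tau$ is a Brownian motion started at $v$ and run for time $e^\tau-1$. Hence $e^H$ has the law of $1+v^2/\xi^2$.

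By the strong Markov property and scaling, $V=e^{-H/2}V_0$, where $V_0$ is independent of $H$ and has the $\mathbb P_0$-law of $V$. Thus $|v|V\to\Lambda:=|\xi|V_0$ in law, with independent factors. Formula (5) follows from (1). ∎

## D. Proof of Theorem 4.1

### D.1 Lower Bounds

Curvature enters (8) through $-dK$, so it only decreases the depth. This gives a bound that is free of dimension and shape.

**Lemma D.1.** For each $a>\alpha$ there are $c,\delta_0\in(0,1]$, depending only on $a$ and $\eta$, with the following property. Let $\zeta$ be a stopping time. On the event $\{\zeta<\infty,\ \rho(X_\zeta)\le0,\ L^2e^{-\zeta}\le\delta_0\}$, for all $\varepsilon\le1$ and $u\ge1$,
$$\mathbb P\big(\rho(Z)\le\varepsilon\sqrt{\eta e^{-\zeta}}\;\big|\;\mathcal F_\zeta\big)\ge c\,\varepsilon^a,\qquad \mathbb P\big(X_{\zeta+u}\notin\mathcal X\mid\mathcal F_\zeta\big)\ge c\,e^{-au/2}.$$

*Proof.* Condition on $\mathcal F_\zeta$, and put $\lambda_0=e^{-\zeta}$ and $\ell=L\sqrt{\lambda_0}$. By (8) and comparison, $\rho(X_{\zeta+u})\le\sqrt{\eta\lambda_0}\,Y_u$, where $Y_0=0$ and
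$$dY=\kappa Y_-\,du+e^{-u/2}(dW+\gamma_u\,du),\qquad\gamma_u=\kappa\ell e^{-u/2}\big(\eta^{-1/2}+\ell Y_-\big).$$
Call the law of this process $\mathbb P'$.

Under $\mathbb P_0$, the drift is nonnegative, so $Y_-\le M^*:=\sup_u|\int_0^ue^{-t/2}dW_t|$. The variable $M^*$ has Gaussian tails, and $\int_0^\infty\gamma_u^2\,du\le C_\eta\ell^2(1+M^*)^2$.

Choose $q>0$ with $\alpha(1+1/q)=a$. If $\delta_0$ is small enough, Novikov's condition holds. By Cauchy–Schwarz, the density $\mathcal E=d\mathbb P'/d\mathbb P_0$ then satisfies
$$\mathbb E_0\,\mathcal E^{-q}\le\Big(\mathbb E_0\exp\Big\{(2q^2+q)\int_0^\infty\gamma_u^2\,du\Big\}\Big)^{1/2}\le2 .$$
Hölder's inequality gives $\mathbb P'(S)\ge2^{-1/q}\,\mathbb P_0(S)^{1+1/q}$ for every event $S$. Now apply Proposition 3.1(2). ∎

Take $\zeta$ to be the deterministic time with noise level $\lambda_0=\min(1,\delta_0/L^2)$. By Lemma B.1,
$$\mathbb P(X_\zeta\notin\mathcal X)\ge\mathbb P\big(\sqrt{\lambda_0}\,|\Xi_\zeta|>\operatorname{diam}\mathcal X\big)>0 .$$
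Since $a>\alpha$ is arbitrary, both lower bounds in Theorem 4.1 follow.

### D.2 Upper Bounds

At corners the term $dK$ is not negligible, so we use linear coordinates in place of $\rho$. The idea is that, at all but boundedly many scales, $\mathcal X$ looks from $Z$ like a cone with $Z$ at an apex. A suitable linear coordinate on such a cone dominates a half-line process.

**Step 1: normals.** For a closed ball $\mathcal B$, let $\mathsf N(\mathcal B)$ be the compact set of outer unit normals at points of $\partial\mathcal X\cap\mathcal B$. Fix a ball $\bar B(o,r_*)\subset\mathcal X$, and put $\theta_0=r_*/(2\operatorname{diam}\mathcal X)$.

Suppose that $\mathcal B$ has diameter at most $r_*/2$ and contains a point $p_0\in\partial\mathcal X$. Every $n\in\mathsf N(\mathcal B)$ then satisfies $n\cdot(p_0-o)\ge r_*/2$. So
$$|\bar n|\ge\theta_0\qquad\text{for all }\bar n\in\operatorname{conv}\mathsf N(\mathcal B).\tag{10}$$

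Fix $0<p<\alpha$, $0<\delta<1/3$ and a large integer $T$. Put
$$\tau_j=jT,\qquad r_j=e^{-\tau_j/2},\qquad A=C_0(C_1+T)/\delta .$$
Choose $j_0\ge1$ so that, for $j\ge j_0$,
$$4Ar_j\le\min(1,r_*/2),\qquad \kappa(L_0+L_1)r_j^2\le r_{j+1}.$$

**Step 2: an unlikely event at each scale.** For $j\ge j_0$, let $\mathcal B_j=\bar B(X_{\tau_j},2Ar_j)$. When $\mathcal B_j$ meets $\partial\mathcal X$, let $\bar n_j$ be the point of least norm in $\operatorname{conv}\mathsf N(\mathcal B_j)$, and let $n_j=\bar n_j/|\bar n_j|$. This vector is $\mathcal F_{\tau_j}$-measurable. By minimality, $n_j\cdot n\ge0$ for all $n\in\mathsf N(\mathcal B_j)$. Define
$$y_u=\max_{x\in\mathcal X\cap\mathcal B_j}n_j\cdot x-n_j\cdot X_u,\qquad u\ge\tau_j.$$

Let $H_j\in\mathcal F_{\tau_{j+1}}$ be the event that all of the following hold:

- $\mathcal B_j$ meets $\partial\mathcal X$;
- $X_u$ and $\Pi X_u$ lie in $\mathcal B_j$ for $\tau_j\le u\le\tau_{j+1}$;
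- $y_{\tau_{j+1}}\le7Ar_{j+1}/\theta_0$.

When $\Pi X\in\mathcal B_j$, the vector $X-\Pi X$ is a nonnegative multiple of an element of $\mathsf N(\mathcal B_j)$. So $n_j\cdot(X-\Pi X)\ge0$. By the definition of $y$, also $n_j\cdot(X-\Pi X)\ge-y$. On $H_j$ we therefore have, throughout $[\tau_j,\tau_{j+1}]$,
$$dy\ge\kappa y_-\,d\tau-\kappa(L_0+L_1)\lambda\,d\tau-\sqrt{\eta\lambda}\;n_j\cdot dB .$$

Consider the half-line process with the same noise and the same starting value $y_{\tau_j}\ge-2Ar_j$. By comparison, on $H_j$ it is at most $y+r_{j+1}$ on this interval. Proposition 3.1(3) now gives
$$\mathbb P(H_j\mid\mathcal F_{\tau_j})\le Q:=CA^2e^{-pT/2},\tag{11}$$
with $C\ge1$ independent of $T$ and $j$. We take $T$ large enough that $Q\le1$.

**Step 3: a shallow output forces most of these events.** Call $j$ *calm* if $\sup_{u\ge\tau_j}|X_u-Z|\le Ar_j$. By (7), outside an event of probability at most $e^{-TJ}=r_J^2$ we have $\sum_{j\le J}G_{jT}\le(C_1+T)J$. In that case at most $\delta J$ of the indices $1,\dots,J$ are not calm.

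Suppose that $\rho(Z)\le r_J$. The sets $\mathsf N_j=\mathsf N(\bar B(Z,3Ar_j))$, for $j\le J$, are then nonempty and decreasing. Call $j<J$ *stable* if every point of $\mathsf N_j$ is within $e^{-T/2}$ of $\mathsf N_{j+1}$.

For each unstable $j$, choose a normal that violates this condition. The chosen normals are $e^{-T/2}$-separated points of the unit sphere. Hence there are at most $(3e^{T/2})^d$ unstable indices, whatever the value of $J$.

We claim that $H_j$ holds whenever $j_0\le j<J$, the index $j$ is stable, and both $j$ and $j+1$ are calm. Calmness of $j$ gives
$$X_u,\ \Pi X_u\in\bar B(Z,Ar_j)\subset\mathcal B_j\subset\bar B(Z,3Ar_j)\qquad(u\ge\tau_j).$$
This verifies the first two conditions.

For the third, take $x\in\mathcal X\cap\mathcal B_j$ and $n\in\mathsf N(\mathcal B_j)\subset\mathsf N_j$. By stability, there is a normal $n'$ at a boundary point $p'$ with $|n-n'|\le e^{-T/2}$ and $|p'-Z|\le3Ar_{j+1}$. Then
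$$n\cdot(x-Z)\le n'\cdot(x-p')+|p'-Z|+e^{-T/2}|x-Z|\le6Ar_{j+1}.$$
Taking convex combinations in $n$ and using (10), we get $n_j\cdot(x-Z)\le6Ar_{j+1}/\theta_0$. Since $j+1$ is calm, $y_{\tau_{j+1}}\le7Ar_{j+1}/\theta_0$. This proves the claim.

**Step 4: conclusion.** Let $J$ be large. Outside the exceptional event of Step 3, $\rho(Z)\le r_J$ forces at least $(1-3\delta)J$ of the events $H_j$ with $j_0\le j<J$. A union bound over sets of indices, together with (11), gives
$$\nu(\rho\le r_J)\le r_J^2+2^JQ^{(1-3\delta)J}.$$
By monotonicity in $\varepsilon$,
$$\liminf_{\varepsilon\to0}\frac{\log\nu(\rho\le\varepsilon)}{\log\varepsilon}\ge(1-3\delta)p-\frac2T\log(2CA^2).$$
The constant $A$ grows linearly in $T$. Letting $T\to\infty$, then $\delta\to0$ and $p\to\alpha$, proves the first upper bound.

Finally, if $X_\tau\notin\mathcal X$, then $\rho(Z)\le|X_\tau-Z|\le C_0e^{-\tau/2}G_\tau$. By (7),
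$$\mathbb P(X_\tau\notin\mathcal X)\le\nu\big(\rho\le C_0\tau e^{-\tau/2}\big)+e^{C_1-\tau}\le\lambda^{\alpha/2+o(1)}.$$
No constant above depends on $\bar\lambda$ or $x_0$. ∎

## E. Proof of Theorem 4.2

The proof is a dichotomy. If paths often reach the boundary at small noise, Lemma D.1 puts too much mass very close to it. If they rarely do, the output is nearly a Gaussian convolution, which cannot reproduce the jump of $\pi$ at the boundary.

Write $F(r)=\pi(\rho\le r)$. This function is continuous, and $F(0)=0$. For $a\ge0$, define $S_a(x)=x+a\,n(x)$ wherever $n$ exists.

### E.1 Boundary Layers

**Lemma E.1.** We have $\rho(S_ax)=\rho(x)-a$, and $\int\phi(S_ax)\,dx\le\int\phi(x)\,dx$ for every measurable $\phi\ge0$. For $a,b\ge0$,
$$F(a+b)-F(a)\le e^{La}F(b).\tag{12}$$
If $F(r)\le\frac12$ and $0<\varepsilon\le1$, then
$$F(\varepsilon r)\le2\varepsilon F(r),\qquad F(2r)-F(r)\ge\tfrac12F(r).\tag{13}$$

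*Proof.* Concavity gives $\rho(S_ax)\le\rho(x)-a$, and the Lipschitz bound gives the reverse inequality. The map $n$ is monotone, so $|S_ax-S_ax'|\ge|x-x'|$. The inverse of $S_a$ is thus 1-Lipschitz and does not increase volume. This proves the integral inequality.

Applying it to $\phi=\pi\mathbf 1_{\{0<\rho\le b\}}$ gives (12), because $\pi(x)\le e^{La}\pi(S_ax)$ when $\rho(x)>a$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $\pi(x)\mathbf 1_{\{\rho(x)>r\}}$, this shows that $-\log(1-F)$ is convex. It vanishes at zero. Hence
$$F(\varepsilon r)\le-\varepsilon\log(1-F(r)),\qquad 1-F(2r)\le(1-F(r))^2,$$
and (13) follows. ∎

**Lemma E.2.** Suppose that $r>0$, $Lr\le1$ and $F(r)\le\frac12$. Let $\mu$ be the convolution of any probability measure with $\mathcal N(0,r^2I)$. Then
$$\delta:=\sup_{H\subset\{\rho<2r\}}|\mu(H)-\pi(H)|\ge\frac{F(r)}{60}.$$

*Proof.* The function $\log\mu(x)+|x|^2/(2r^2)$ is a log-Laplace transform, so it is convex. The point $S_rx$ is the midpoint of $x$ and $S_{2r}x$. Therefore
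$$\mu(S_rx)\le\sqrt{e\,\mu(x)\,\mu(S_{2r}x)} .$$

Integrate this over $\Omega=\{r<\rho<2r\}$. By Lemma E.1, the left side integrates to at least
$$\int_\Omega\pi(S_rx)\,dx-\int_{\{0<\rho<r\}}(\pi-\mu)_+\ \ge\ e^{-1}\pi(\Omega)-\delta .$$
By Cauchy–Schwarz and Lemma E.1, the right side integrates to at most
$$\sqrt{e\,\mu(\Omega)\,\mu(\mathcal X^c)}\le\sqrt{e\,(\pi(\Omega)+\delta)\,\delta}.$$
So $z=\delta/\pi(\Omega)$ satisfies $e^{-1}-z\le\sqrt{ez(1+z)}$, which forces $z\ge1/30$. Finally, $\pi(\Omega)\ge F(r)/2$ by (13). ∎

### E.2 The Dichotomy

All constants in this subsection depend only on $\eta$. Let
$$w=\min(1/L,\sqrt{\bar\lambda}),\qquad \theta=F(w),\qquad \Delta=\operatorname{TV}(\nu,\pi).$$
Fix $a=(1+\alpha)/2<1$, and take $c,\delta_0$ from Lemma D.1.

**Step 1: choice of scale.** For a small constant $c_1\le\frac12$, choose $r<w$ with $F(r)=c_1\theta^2$. Summing (12) over consecutive layers of width $r$ gives $\theta\le e\lceil w/r\rceil F(r)\le2e(w/r)F(r)$. Hence
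$$Lr\le r/w\le2e\,c_1\theta=2e\sqrt{c_1F(r)}.\tag{14}$$
Put $\lambda_0=e^{-\tau_0}=r^2/\eta$. For small $c_1$ we have $\lambda_0\le\bar\lambda$ and $L^2\lambda_0\le\delta_0$. Define
$$\zeta=\inf\{\tau\ge\tau_0:\rho(X_\tau)\le0\},\qquad\vartheta=\mathbb P(\zeta<\infty).$$

**Step 2: we show that $\vartheta+\Delta\ge F(r)/120$.** Suppose not. Define
$$\gamma_\tau=\frac{\kappa\,(D_\lambda(X_\tau)-X_\tau)}{\sqrt{\eta\lambda}}\,\mathbf 1_{\{\tau_0\le\tau<\zeta\}},\qquad Z'=X_{\tau_0}+\int_{\tau_0}^\infty\sqrt{\eta\lambda}\,(dB_\tau+\gamma_\tau\,d\tau).$$
Then $Z'=Z$ on $\{\zeta=\infty\}$, so the law of $Z'$ is within $\vartheta+\Delta$ of $\pi$ in total variation. By (12), $F(2r)\le(1+e)F(r)$, and so $\mathbb P(\rho(Z')<2r)\le4F(r)$.

By (6), $\int|\gamma_\tau|^2d\tau\le\kappa^2L^2r^2/\eta^2$. The Girsanov density $\mathcal E$ that removes this drift therefore satisfies $\mathbb E(\mathcal E-1)^2\le CL^2r^2$. Under the new measure, $Z'$ has law $\mu=\operatorname{Law}(X_{\tau_0})*\mathcal N(0,r^2I)$.

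For $H\subset\{\rho<2r\}$, Cauchy–Schwarz and (14) give
$$|\mu(H)-\pi(H)|\le\vartheta+\Delta+C'Lr\sqrt{F(r)}\le\Big(\frac1{120}+C''\sqrt{c_1}\Big)F(r).$$
For small $c_1$ this contradicts Lemma E.2.

**Step 3: conclusion.** By Lemma D.1, $\nu(\rho\le\varepsilon r)\ge c\,\varepsilon^a\vartheta$. Together with (13) and Step 2, this gives
$$\Delta\ge c\,\varepsilon^a\Big(\frac{F(r)}{120}-\Delta\Big)-2\varepsilon F(r).$$
Thus $2\Delta\ge(c\,\varepsilon^a/120-2\varepsilon)\,c_1\theta^2$. Since $a<1$, the bracket is positive for a small $\varepsilon$ depending only on $\eta$. ∎

### E.3 Proof of Corollary 4.3

In case (1) we have $L=0$, and the layer in Theorem 4.2 is all of $\mathcal X$.

In case (2), we may take $L=C\beta$ for $\beta\ge1$, where constants now depend on $f$, $g$ and $\mathcal X$. Let $x^*$ be the minimizer. The set $\mathcal X$ lies in the half-space $\nabla f(x^*)\cdot(x-x^*)\ge0$. So by convexity, for $x\in\mathcal X$,
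$$U(x)-U(x^*)\ge\beta\,|\nabla f(x^*)|\,\rho(x)-\operatorname{osc}_{\mathcal X}g .$$

The substitution $x\mapsto(x+x^*)/2$ in $\int e^{-U}$, together with convexity, gives $\mathbb E_\pi e^{(U-U(x^*))/2}\le2^d$. By Markov's inequality, $F(N/L)\ge\frac12$ for an integer $N$ independent of $\beta$. By (12), $F(1/L)\ge1/(2Ne^N)$. Theorem 4.2 completes the proof. ∎

## F. Proof of Theorem 4.4

Here $\eta=\kappa=1$. "With high probability" means with probability tending to one as $d\to\infty$.

**Step 1: the curvature term.** If $\mathcal X\subset\bar B(c,1)$, then $\rho(x)\le1-|x-c|$. Every $x$ can be written as $p-\rho(x)n$, where $n$ is an outer unit normal at a nearest boundary point $p$. Equality holds for $c=p-n$. Therefore
$$1-\rho(x)=\sup\{|x-c|:\mathcal X\subset\bar B(c,1)\}.$$

It follows that $(1-\rho(x))^2-|x|^2$ is convex and Lipschitz. As in Lemma B.2, the second-order term in its Itô expansion along $X$ is nondecreasing. Computing that term from (8), we obtain
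$$2\big(1-\rho(X)\big)\,dK\ge(d-1)\lambda\,d\tau .\tag{15}$$
For the unit ball the function is identically zero, and (15) is an equality.

**Step 2: the logarithmic gain.** Put $s=1/\lambda=e^\tau$ and $R_s=-s\rho(X_\tau)$. While $R>0$, the restoring drift in (8) exactly cancels the growth of the factor $s$. Thus
$$dR=\big(s\,dK-sE\,d\tau\big)+dW'_s,\tag{16}$$
where $W'$ is a standard Brownian motion in the clock $s$. By (8) and (15),
$$s\,dK-sE\,d\tau\ \ge\ \Big(\frac{d-1}{2(1+R/s)}-L_0-L_1\frac Rs\Big)\,d\tau .\tag{17}$$

For $\eta=1$, the process $\sqrt\lambda\,\Xi$ is a Brownian motion in the variable $\lambda$. Lemma B.1 and Doob's inequality give, for deterministic $s'\ge1$,
$$\sup_{s\ge s'}\frac{(R_s)_+}{s}=O_{\mathbb P}\big(\sqrt{d/s'}\big).\tag{18}$$

Let $s_1=d/16$ and $s_2=d^2(\log d)^{3/2}$. At $s_1$ we have $\sqrt\lambda|\Xi|\to4$ in probability, while $\operatorname{diam}\mathcal X\le2$. So $d/16\le R_{s_1}\le d$ with high probability.

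By (18), with high probability the rate in (17) is nonnegative at all $s\ge s_1$ with $R_s>0$. For $s\ge d\log d$ it is at least $(1-o_{\mathbb P}(1))\,d/2$.

The oscillation of $W'$ on $[s_1,d^{3/2}]$ is $O_{\mathbb P}(d^{3/4})$. So with high probability $R$ stays positive there and ends this interval above $(\frac12-o_{\mathbb P}(1))\ell_d$. The oscillation of $W'$ on $[s_1,s_2]$ is $O_{\mathbb P}(\sqrt{s_2})=o_{\mathbb P}(\ell_d)$. So with high probability $R$ stays positive until $s_2$. Integrating (16) gives
$$R_{s_2}\ge(1-o_{\mathbb P}(1))\,\frac d2\log\frac{s_2}{d\log d}=(1-o_{\mathbb P}(1))\,\ell_d.\tag{19}$$

For the ball, the drift in (16) has rate at most $(1+o_{\mathbb P}(1))\,d/2$ on all of $[s_1,s_2]$. Since $\log(s_2/s_1)\sim\log d$, in that case $R_{s_2}/\ell_d\to1$ in probability.

**Step 3: the final approach.** Let $y$ be the half-line process driven by $W$ and started from $\rho(X)$ at $s=s_2$. Its normalized starting point is $v=-R_{s_2}/\sqrt{s_2}$, which tends to $-\infty$ in probability by (19). Proposition 3.1(4) gives
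$$R_{s_2}\,y_\infty\to\Lambda\qquad\text{in distribution}.\tag{20}$$

By (18), with high probability $\rho(X)\ge-\frac12$ for all $s\ge s_2$. On this event, for large $d$, (15) gives $dK\ge\frac13(d-1)\lambda\,d\tau\ge|E|\,d\tau$. By comparison, $\rho(X)\le y$. Together with (19) and (20), this proves the first assertion of the theorem.

Now let $\mathcal X$ be the unit ball. With high probability, $y$ is dominated by a half-line process started from zero at $s_2$. The supremum of that process is $O_{\mathbb P}(s_2^{-1/2})$. So with high probability $|\rho(X)|\le\frac12$ for all $s\ge s_2$.

Equality in (15) then gives $dK\le(d-1)\lambda\,d\tau$. Since $y_-\le\rho(X)_-$, subtracting (8) from the equation for $y$ yields
$$0\le y_\infty-\rho(Z)\le\int_{\log s_2}^\infty\big(dK+|E|\,d\tau\big)\le\frac{2d}{s_2}=o(1/\ell_d).$$
Hence $\ell_d\,\rho(Z)\to\Lambda$ in distribution.

**Step 4: singularity.** Let $\bar B(o,r_*)\subset\mathcal X$ and $t=\varepsilon/r_*<1$. By concavity of $\rho$, the map $x\mapsto(1-t)x+to$ sends $\mathcal X$ into $\{\rho\ge\varepsilon\}$. It moves each point by at most $2t$. Therefore
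$$\pi(\rho\ge\varepsilon)\ge(1-t)^de^{-2L_0t}\ge1-(d+2L_0)\,\varepsilon/r_* .$$

Take $\varepsilon=\sqrt{r_*/(d\,\ell_d)}$. If $r_*\log d\to\infty$, then $d\,\varepsilon/r_*\to0$ and $\ell_d\,\varepsilon\to\infty$. So $\pi(\rho\le\varepsilon)\to0$, while $\nu(\rho\le\varepsilon)\to1$ by the first assertion. ∎
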